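# Gradient Descent Trains Quantum Convolutional Neural Networks on Data with Local Order Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum convolutional neural networks (QCNNs) have no barren plateau on inputs that carry a local signal, but this concerns only the gradient at initialization. We prove that training itself succeeds. We study the one-dimensional brickwork QCNN on $n$ qubits with independent Haar-random gates, one measured qubit, a rescaled output and a trainable bias. Suppose that on each block of $r$ input qubits some bounded observable predicts the label with loss at most $\mathcal L_*$, for a convex Lipschitz loss. The inputs are otherwise arbitrary. For large $n$, and with high probability, stochastic gradient descent on all gates then reaches test loss $\mathcal L_*+\varepsilon$ on average over its iterates. It needs a number of steps independent of $n$ and polynomially many measurements. If only the half of the layers nearest the input is trained, $n$ need only be polynomial in $2^r$ and the other parameters of the task. As a consequence, trained QCNNs approach the Bayes error of every binary classification problem on ergodic translation-invariant states. The proof rests on a fourth-moment inequality showing that a random QCNN is effectively wide despite its single output. The trained network stays close to a sum of local observables, so no quantum advantage is claimed.

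## I. Introduction

For classical neural networks, avoiding vanishing gradients and proving that training works were separate achievements. The second came from the theory of wide networks. There many parameters each move slightly, the network stays close to its linearization, and gradient descent provably converges and generalizes [1–4].

In quantum machine learning most effort has gone into the first problem, known as barren plateaus [5]. A central positive result concerns the quantum convolutional neural network (QCNN), introduced by Cong, Choi and Lukin to recognize phases of matter [6]. Pesah *et al.* proved that its gradient variance at random initialization decays at most polynomially, provided the input has a local signal [7]. Related bounds followed for other gate sets and tensor networks [8,9].

Such bounds do not say where gradient descent ends. Shallow circuits can have many poor local minima [10], and generalization bounds [11] help only after a small training loss has been found. Bermejo *et al.* argued that QCNNs work in practice because their benchmarks can be classified by local observables [12]. Their evidence for successful training is numerical, and they remark that a proof could be extremely hard.

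Existing convergence theorems do not cover the QCNN. Some require a very large number of parameters relative to the Hilbert space [13]. The closest, due to Abedi, Beigi and Taghavi [14] and to Girardi and De Palma [15], require the output to be a sum of many observables with small light cones. Their convergence rates are expressed through the smallest eigenvalue of a tangent kernel. A QCNN has $O(n)$ parameters and measures one qubit whose light cone is the entire input.

Here we prove convergence and generalization for the architecture of Ref. [7]. We assume that (1) the gates are initialized independently from the Haar measure, and (2) the loss is a convex Lipschitz function of the rescaled output plus a bias. For large $n$, gradient descent then performs as well as a weighted average of any given bounded observables on short blocks of the input. We assume nothing about the entanglement of the inputs, the kernel or the trajectory. To our knowledge this is the first such guarantee for the brickwork QCNN.

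Section II fixes the model. Section III presents the method, the main theorem and three corollaries. Section IV discusses their limits. All proofs are in the Appendices.

## II. Theoretical framework

### A. The QCNN architecture

Let $n=2^L$. *Level* $d\in\{0,\dots,L\}$ is an open chain of $2^d$ qubits, and level $L$ is the input. *Layer* $d$ maps level $d$ to level $d-1$ in three steps:

1. Apply gates $A_{d,k}$ to the pairs $(2k,2k+1)$, for $1\le k<2^{d-1}$.
2. Apply gates $B_{d,k}$ to the pairs $(2k-1,2k)$, for $1\le k\le 2^{d-1}$.
3. Discard one output of each $B_{d,k}$. The other becomes site $k$ of level $d-1$.

As in Ref. [7], the controlled unitaries of the pooling step are absorbed into the $B$ gates, and $B_{1,1}$ is the fully connected layer. Let $f(\theta;\rho)$ be the expectation of $Z$ on the last qubit when the input is $\rho$.

### B. Ansatz

Gate $g$ is
$$W_g=\Big(\prod_{j=1}^{15}e^{-i\theta_{g,j}P_j/2}\Big)U_g ,$$
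where the $P_j$ are the nonidentity two-qubit Pauli operators. The $U_g$ are independent and Haar distributed, and all angles start at zero.

### C. Cost function

The prediction is
$$\hat y(\Theta;\rho)=s\,f(\theta;\rho)+\sqrt L\,b,\qquad \Theta=(\theta,b),$$
with a fixed scale $s$. The loss $\ell(\hat y,y)\ge0$ is convex and 1-Lipschitz in $\hat y$, and $\ell(0,y)\le1$. The hinge and logistic losses qualify. Labeled states $(\rho,y)$ are drawn from an arbitrary distribution, independent of the $U_g$. The test losses of the network and of an observable $h$ are
$$\mathcal L(\Theta)=\mathbb E\,\ell(\hat y(\Theta;\rho),y),\qquad \mathcal L(h)=\mathbb E\,\ell(\mathrm{Tr}[\rho h],y).$$

### D. Training

Fix an integer $1\le J\le L/2$. We train the bias and all layers $d\ge J$, so $J=1$ means that every gate is trained. Gradients are always taken with respect to the trained parameters. Starting from $\Theta_1=0$, step $t$ draws a fresh example $(\rho_t,y_t)$ and sets
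$$\Theta_{t+1}=\Theta_t-\tau\,\ell'(\tilde y_t,y_t)\,g_t. \tag{1}$$
Here $\ell'$ is a subgradient, and $\tilde y_t,g_t$ estimate $\hat y(\Theta_t;\rho_t)$ and its gradient to Euclidean error $1/n$.

We will have $s\le n^{1.21}$ and at most $n$ steps. By the parameter-shift rule and Hoeffding's inequality, $\mathrm{poly}(n)$ copies of each example then give all these estimates with probability at least $1-1/n$.

## III. Main results

Throughout, $C$ and $c$ denote positive absolute constants whose values may change.

### A. A fourth-moment recursion

Expand operators in Pauli strings, and let $|X|^2$ be the sum of the squared coefficients. *Window* $k$ of a level consists of those sites among $k-1,k,k+1$ that exist. For an operator $X_d$ on level $d$, let $X_{d,k}$ be its part supported inside window $k$. Put
$$\Lambda=\frac{131+3\sqrt{1209}}{1250}=0.18824\ldots$$

**Proposition 1.** *Take a nonidentity Pauli string that fits in a window of level $e$ and avoids both end sites. Let $X_d$ be its Heisenberg evolution to level $d\ge e$ under Haar-random gates. Then*
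$$\sum_k\mathbb E|X_{d,k}|^2\le C\Lambda^{d-e},\qquad \sum_k\mathbb E|X_{d,k}|^4\le C\,(0.0351)^{d-e}.$$
*For a single-site string, the first sum is also at least $c\Lambda^{d-e}$.*

The second-moment recursion is of the kind used in Refs. [7,9]. The new fact is the strict inequality
$$0.0351<\Lambda^2=0.03543\ldots$$
It is the analogue of the $L^2$ condition for a multiplicative cascade [16]. It implies that the local part of the measured observable spreads over $n^c$ windows, none of which dominates. These windows play the role of the neurons of a wide network.

The constant $\Lambda$ also sets the scale $s$. We show in Appendix 3 that $\mathbb E|f(0;\rho)|\le C\Lambda^{L/2}$ for every input, where $\Lambda^{L/2}\approx n^{-1.205}$. For the input $|0\rangle^{\otimes n}$, however, the first qubit alone gives $\mathbb Ef^2\ge5^{-L}/3$, and $1/5>\Lambda$. The variance is thus dominated by rare initializations, and the proof must treat the ends of the chain separately.

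### B. Trainability of the QCNN

Let $r\ge2$ be a power of two. Divide the middle half of the input chain into consecutive *blocks* of $r$ qubits.

**Theorem 1.** *There is an absolute constant $a$ with the following property. Let $M\ge1$ and $\varepsilon,\delta\in(0,1)$, put $Q=2^rM/(\varepsilon\delta)$, and assume*
$$2^JL\ge Q^a. \tag{2}$$
*There are $s\le n^{1.21}$, $\tau>0$ and $T\le Q^a$, depending only on $n$ and $Q$, and a probability vector $(q_i)$ on the blocks, depending only on $r$ and the initial gates, such that the following holds.*

*Fix any data distribution and, on each block $i$, any Hermitian observable $h_i$ of operator norm at most $M$. With probability at least $1-\delta$, the iterates (1) satisfy*
$$\frac1T\sum_{t=1}^T\mathcal L(\Theta_t)\le\sum_iq_i\,\mathcal L(h_i)+\varepsilon\le\max_i\mathcal L(h_i)+\varepsilon. \tag{3}$$
*Moreover, for each $t\le T$ there is a sum $H_t$ of observables, each on at most $Q^a$ consecutive qubits, with $\mathbb E_\rho|\hat y(\Theta_t;\rho)-\mathrm{Tr}[\rho H_t]|\le\varepsilon$.*

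The algorithm does not know the $h_i$. When every gate is trained, condition (2) reads $\log_2n\ge Q^a$, which holds for any fixed task once the chain is long enough. When $J=\lfloor L/2\rfloor$, only $O(\sqrt n)$ gates are frozen and $n\ge Q^{2a}$ suffices. This allows $r=c\log n$ and inverse-polynomial accuracy.

For labels $y=\pm1$, the hinge loss $\max(0,1-y\hat y)$ bounds the classification error. The next statement is therefore immediate.

**Corollary 1.** *Assume (2), and suppose each block has an observable of norm at most $M$ with $y\,\mathrm{Tr}[\rho h_i]\ge1$ almost surely. With the hinge loss, and with probability at least $1-\delta$, the test error averaged over the iterates is at most $\varepsilon$.*

### C. Phases of matter and arbitrary labels

A translation-invariant state of the infinite qubit chain is *ergodic* if it is not a mixture of two different translation-invariant states. For such data no order parameter needs to be assumed.

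**Corollary 2.** *Fix any Borel distribution of pairs $(\omega,y)$, with $\omega$ ergodic and $y=\pm1$, and let the input be the $n$-site marginal of $\omega$. For all $\varepsilon,\delta>0$ there is $T$ such that the following holds for all large $n=2^L$ and suitable $s,\tau$. After $T$ steps of hinge-loss training on all gates, with probability at least $1-\delta$, the test error averaged over the iterates exceeds the Bayes error by at most $\varepsilon$.*

If the label is a measurable function of the state, the Bayes error is zero. This covers any two phases represented by pure translation-invariant ground states, including symmetry-protected phases. The local observable used in the proof depends on the distribution and on $\varepsilon$. There is thus no conflict with the impossibility of a single order parameter for an entire phase [17].

The polynomial regime gives a rigorous counterpart to the numerical finding that QCNNs fit random labels [18].

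**Corollary 3.** *Let $n$ be large. Take $m\le n^c$ independent states, each a product of independent Haar-random qubit states, and give them arbitrary labels $\pm1$ before the gates are drawn. Train on the uniform distribution over these examples, with the hinge loss, $J=\lfloor L/2\rfloor$ and suitable $s,\tau$. With probability at least $0.99$, one of the first $\mathrm{poly}(m)$ iterates classifies all of them correctly.*

## IV. Discussion

Theorem 1 extends the analysis of Ref. [7] from the first gradient to the whole of training. For data whose signal is present along the chain, it also supports both parts of the explanation in Ref. [12]: local signals make training succeed, and the network remains essentially local while it trains. Earlier rigorous truncation bounds apply to random parameters [19] or to small patches of the landscape [20]. Here the region visited by the optimizer is itself derived.

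The result has several limits. The exponent $a$ is very large, so the theorem is asymptotic. The unscaled output remains polynomially small. The weights $q_i$ are not uniform, so a signal confined to a few blocks need not be learned. The proof also uses the independence of the gates and does not cover weight sharing.

Finally, the inequality behind Proposition 1 is specific to this architecture. It would be interesting to know whether it fails for deeper convolutions or in two dimensions. Such a network might have polynomial gradients and yet respond to only a few input sites.

## Appendix 1: Preliminaries

### A. Geometry

Let $O_d$ be the measured operator evolved to level $d$, and let $O_d^{\{i\}}$ be its part supported on site $i$ alone. Write $\langle P,X\rangle$ for a Pauli coefficient and $\mathcal H$ for Heisenberg evolution to the input. The *children* of a site or window $k$ are $2k-1$ and $2k$ on the next level.

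We use two facts that follow from the gate layout.

* Site $k$ spreads in one layer only to $2k-2,\dots,2k+1$. Sites at distance at least 3 meet disjoint gates, and their images stay at distance at least 3.
* The part of an evolving operator in a window is a linear contraction of its part in the parent window. This map involves at most five gates. Windows whose centers are at distance at least 3 evolve into their descendants through disjoint gates.

For a support $S$, let $N(S)$ be the largest number of its points at pairwise distance at least 3. This number never decreases under evolution, and $S$ is covered by $N(S)$ windows.

Call $S$ *narrow* if $N(S)=1$, and *wide* otherwise. A narrow support is an *edge* support if it contains an end site, and *interior* otherwise. A support that is not an edge support never becomes one. A site or window is *central* if it descends from one of $5,\dots,12$ on level 4.

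### B. The Pauli chain

A gate acts on traceless two-qubit operators by an orthogonal $15\times15$ matrix. Under the Haar measure, its entries have mean zero, are uncorrelated and have variance $1/15$. Distinct Pauli paths through the circuit therefore have orthogonal amplitudes.

The mean squares of these amplitudes are the probabilities of a standard Markov chain [21]. A gate is *active* if it receives a nonidentity Pauli operator, and it then outputs a uniformly random one. For fixed $X,X'$ on a level $e<L$,
$$\mathbb E\,\langle P,\mathcal HX\rangle\langle P',\mathcal HX'\rangle=\delta_{PP'}\sum_{P_0}\langle P_0,X\rangle\langle P_0,X'\rangle\Pr(P_0\to P). \tag{4}$$

Let $S_d$ be the support of the chain on level $d$. Given the history of supports, the final string is uniform on its support. The purity bound $\sum_{\mathrm{supp}P=S}\mathrm{Tr}[\rho P]^2\le2^{|S|}$ shows that the conditional mean of $\mathrm{Tr}[\rho P]^2$ is at most $(2/3)^{|S_L|}$.

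Each nonidentity two-qubit Pauli operator anticommutes with eight others. Hence, if $G$ is linear in the matrix of gate $g$,
$$\sum_j\mathbb E|\partial_{g,j}G|^2=8\,\mathbb E|G|^2\qquad\text{at }\theta=0. \tag{5}$$

### C. Moments of one gate

**Lemma 1.** *Let $X$ be a traceless Hermitian two-qubit operator with $|X|=1$, and let $U$ be Haar random. Let $\alpha,\beta,\gamma$ be the squared norms of the parts of $UXU^\dagger$ on the left qubit alone, the right qubit alone, and both. Their means are $1/5,1/5,3/5$. For some $\nu\in[1/3,1]$ depending on $X$,*
$$\mathbb E\alpha^2=\frac{1+\nu}{28},\quad \mathbb E\alpha\beta=\frac{17-11\nu}{280},\quad \mathbb E\alpha\gamma=\frac{29+\nu}{280},\quad \mathbb E\gamma^2=\frac{55-\nu}{140}.$$
*Also $\mathbb E\alpha^{-1/4}\le C$. If $X$ acts on one qubit, then $\mathbb E\sqrt\alpha=2/5$. The same statements hold with $\alpha$ and $\beta$ exchanged.*

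*Proof.* The double cover $SU(4)\to SO(6)$ identifies Pauli coefficients with the entries $\omega_{ij}$, $i<j$, of a real antisymmetric $6\times6$ matrix. The left qubit corresponds to $i,j\le3$ and the right qubit to $i,j\ge4$. Conjugation by $U$ becomes a Haar rotation.

Let $\lambda_1,\lambda_2,\lambda_3$ be the singular values of $\omega$, each of which occurs twice. Then $\sum\lambda_i^2=1$, and we put $\nu=\sum\lambda_i^4$. For a uniform unit vector $v\in\mathbb R^6$ we have $\mathbb E|\omega v|^4=(1+\nu)/12$. The first row of the rotated matrix is isotropic in $\mathbb R^5$, so
$$\mathbb E\omega_{12}^4=3\,\mathbb E\omega_{12}^2\omega_{13}^2=(1+\nu)/140 .$$
The identity $\mathbb E\,\omega_{12}^2\sum_{i<j}\omega_{ij}^2=1/15$ now gives $\mathbb E\omega_{12}^2\omega_{34}^2=(17-11\nu)/2520$. The stated moments follow from these values and $\alpha+\beta+\gamma=1$.

Next, $\alpha\ge\omega_{12}^2$. Moreover $|\omega_{12}|$ is at least $3^{-1/2}$ times the product of the absolute values of coordinates of two independent uniform unit vectors. This gives the negative moment.

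For single-qubit $X$, $\sqrt\alpha$ is the area spanned by a random orthonormal pair after projection to $\mathbb R^3$. So $\alpha$ is a product of independent $\mathrm{Beta}(\frac32,\frac32)$ and $\mathrm{Beta}(1,\frac32)$ variables, and $\mathbb E\sqrt\alpha=\frac{32}{15\pi}\cdot\frac{3\pi}{16}=\frac25$. ∎

In particular $\mathbb E\alpha^2\le1/14$. By Minkowski's inequality, this remains true when $X$ also acts on spectator qubits.

## Appendix 2: Proof of Proposition 1

An interior string evolves as on an infinite chain. Let $\Psi_k$ be the contraction from a fixed window to its descendant $k$ after $t=d-e$ layers. The descendants correspond to the $2^t$ sequences of parities.

At most three windows contain the initial string, and $\|\Psi_k\|_{HS}^2=\sum_P|\Psi_k^\dagger P|^2$ has 63 terms. It therefore suffices to follow an operator under the adjoint maps, toward the output, and to sum over both parities at each level.

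**One step.** A window meets two adjacent $A$ gates. Let $u,v,z$ be the squared norms of the parts of the operator that activate only the first, only the second, and both.

The four outputs enter three $B$ gates, with the inner two entering the middle gate. For nonempty $S\subseteq\{1,2,3\}$, let $w_S$ be the squared norm of the part that activates exactly the $B$ gates in $S$. The three original parts consist of disjoint sets of strings, so
$$w=u\,w^{(u)}+v\,w^{(v)}+z\,w^{(z)}.$$
The nonzero entries of $w^{(u)}$ are $(w_1,w_2,w_{12})=(\alpha,\beta,\gamma)$, and $w^{(v)}$ is its mirror image. For $w^{(z)}$, Lemma 1 gives the following.

| $S$ | $1$ or $3$ | $2$ or $13$ | $12$ or $23$ | $123$ |
|---|---|---|---|---|
| mean | $0$ | $1/25$ | $4/25$ | $15/25$ |
| bound on $L^2$ norm | $0$ | $1/14$ | $14^{-1/2}$ | $1$ |

Let $w'_S$ be the squared norm with support $S$ after the $B$ gates and the discards. Given the $A$ gates,
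$$\mathbb Ew'_S=5^{-|S|}w_S,\qquad \mathbb Ew'_Sw'_{S'}\le14^{-|S\cap S'|}\,5^{-|S\triangle S'|}\,w_Sw_{S'}. \tag{6}$$
To get the inequality, first average the gates in $S\triangle S'$. Then apply Cauchy–Schwarz and Lemma 1 to the common gates.

For one parity, the next $A$ gate joins sites 1 and 2, so
$$u'=w'_1+w'_2+w'_{12},\qquad v'=w'_3,\qquad z'=w'_{23}+w'_{13}+w'_{123}.$$
The other parity is the mirror image.

**Second moment.** Summed over the two parities, the mean of $(u+v,z)$ is multiplied by
$$\frac1{625}\begin{pmatrix}115&18\\15&16\end{pmatrix},$$
whose largest eigenvalue is $\Lambda$. Thus $c\Lambda^t\le\sum_k\mathbb E\|\Psi_k\|_{HS}^2\le C\Lambda^t$, which gives the upper bound.

It also shows that some string in the window stays narrow for $t$ layers with probability at least $c\Lambda^t$. A single site turns into a translate of that string in one layer with probability at least $c$. This gives the lower bound.

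**Fourth moment.** Put $\lambda=4/9$ and $V=u+v+\lambda z$. The two parities give $V_\pm=\sum_Sc_S^\pm w'_S$. Here $c^+_S=1$ for $S=1,2,3,12$ and $c^+_S=\lambda$ otherwise, and $c^-$ is the mirror image.

Let $\xi_1,\xi_2,\xi_3$ be independent auxiliary variables with mean $1/5$ and second moment $1/14$. By (6),
$$\mathbb E(V_+^2+V_-^2)\le[w]^2,\qquad [w]^2:=\sum_\pm\mathbb E\Big(\sum_Sc_S^\pm w_S\prod_{j\in S}\xi_j\Big)^2 .$$
The functional $[\,\cdot\,]$ is a seminorm. Expanding it gives
$$[w^{(u)}]^2=\frac{4\,\mathbb E\alpha^2}{14}+\frac{4\,\mathbb E\alpha\beta}{25}+\frac{4(1+\lambda)\,\mathbb E\alpha\gamma}{70}+\frac{(1+\lambda^2)\,\mathbb E\gamma^2}{196}.$$
This increases with $\nu$. At $\nu=1$ it equals
$$\frac1{49}+\frac3{875}+\frac3{490}\cdot\frac{13}9+\frac{27}{13720}\cdot\frac{97}{81}=0.035036\ldots<0.0351 .$$
The same bound holds for $w^{(v)}$. The table and Minkowski's inequality give
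$$[w^{(z)}]\le\sqrt2\;14^{-3/2}\big(2+\lambda(2+14^{-1/2})\big)<0.0813<\lambda\sqrt{0.0351}.$$
By the triangle inequality, $\mathbb E(V_+^2+V_-^2)\le0.0351\,V^2$. Since $V$ is comparable to the squared norm of the operator, iteration finishes the proof. ∎

*Remark.* For the central gate, the calculation above gives the factor $13/125$ per layer, whereas Ref. [7] lists $28/125$. The expression there gives $13/125$ if its term $p_1$ is assigned weight $1/4$ in place of $1$. The difference affects only the polynomial exponent, and we use no estimate from Ref. [7].

## Appendix 3: Proof of Theorem 1

We first show that the network is nearly affine on a set $\mathcal B$ of parameters, and that its gradient there is spread over many gates. We then find a point of small loss in $\mathcal B$. Finally, we show that gradient descent stays in $\mathcal B$ and competes with that point.

### A. Edge strings and wide strings

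**Lemma 2.** *The edge part $\mathcal E_d$ of $O_d$ satisfies $\mathbb E|\mathcal E_d|\le C(d+1)(2/5)^d$.*

*Proof.* Consider the left end. The first two levels affect only the constant. The part on $\{1\}$ arises only from $\{1\}$, so Lemma 1 gives $\mathbb E|O_t^{\{1\}}|=(2/5)^t$.

Any other edge support never returns to $\{1\}$, and it remains an edge support with probability at most $4/25$ per layer. Indeed, it must be $\{1,2\}$, the first $B$ gate must activate site 1, and the second must activate site 3 alone.

Hence the paths that last equal $\{1\}$ on level $t$ contribute a conditional root mean square of at most $C|O_t^{\{1\}}|(2/5)^{d-t}$. Sum over $t$. ∎

Splitting each path at the first level where it is not an edge support gives
$$O_d=\mathcal E_d+\sum_{e\le d}\sum_P\eta_{e,P}\,X_d^{e,P}. \tag{7}$$
For each $e$, $P$ ranges over at most $C$ non-edge strings, and $X^{e,P}_d$ is the evolution of $P$. The coefficient $\eta_{e,P}$ depends on at most $C$ gates in each layer up to $e$, and $|\eta_{e,P}|\le|\mathcal E_{e-1}|$.

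**Lemma 3.** *For the chain started at any support $S_e$,*
$$\mathbb E(3/4)^{N(S_{e+t})}\le(C4^{-t})^{N(S_e)}.$$
*If $S_e$ is not an edge support, the left side is also at most $C\Lambda^t$.*

*Proof.* A single end site, another edge support and an interior support persist at rates at most $1/5$, $4/25$ and $\Lambda$, respectively. A single site is therefore still narrow after $t$ layers with probability at most $C5^{-t}$. Fix $t_0$ for which this is at most $p_0:=4^{-t_0}$.

Assign each gate a random output support in advance, to be used if it is active. Then the evolution of a union is the union of the evolutions, and sites at distance at least 3 evolve independently. Observed every $t_0$ layers, $N$ thus dominates a branching process with generating function $\phi(x)=p_0x+(1-p_0)x^2$.

The iterates $x_k=\phi^{\circ k}(3/4)$ decay geometrically and satisfy $x_{k+1}\le p_0x_k(1+x_k/p_0)$. So $x_k\le Cp_0^k$, which proves the first claim.

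A non-edge support stays narrow for $t'$ layers with probability at most $C\Lambda^{t'}$. Once it is wide, it contains two separated sites. The expectation is therefore at most $C\sum_{t'\le t}\Lambda^{t'}16^{-(t-t')}\le C\Lambda^t$. ∎

### B. Expansion in the angles

All functions $G$ below, scalar or operator valued, are affine in the matrix of each gate. For an angle $\mu=(g,j)$, put $x_{\mu,1}=\sin\theta_\mu$ and $x_{\mu,2}=1-\cos\theta_\mu$. The rotation by $\theta_\mu$ acts on functions of $U_g$ as $1+x_{\mu,1}D_\mu+x_{\mu,2}D_\mu^2$, where
$$D_\mu G=\tfrac12\big[G(e^{-i\pi P_j/4}U_g)-G(e^{i\pi P_j/4}U_g)\big].$$
Hence $G=\sum_\Gamma G_\Gamma x^\Gamma$, where $\Gamma$ runs over sets of variables $x_\zeta$ containing at most one variable per angle. Expansions around a base point also underlie Ref. [20].

By Haar invariance, $D_\mu$ is a contraction on $L^q$ for every $1\le q\le\infty$. Each $G_\Gamma$ therefore has $L^q$ norm at most that of $G(0)$.

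Let $p=c_0/L$, with $c_0$ a sufficiently small absolute constant, and define
$$\|G\|^2=\sum_\Gamma p^{|\Gamma|}|G_\Gamma|^2 .$$
Let $\|G\|_d$ be the same norm with weight $1$ in place of $p$ for the variables of layer $d$. For such a variable, $\|\partial_\zeta G\|\le\|G\|_d$. These norms are multiplicative on functions of disjoint variables.

If $G$ depends only on a set $\mathcal A$ of gates, then
$$\mathbb E\|G\|^2\le(1+2p)^{15|\mathcal A|}\,\mathbb E|G(0)|^2. \tag{8}$$
If $G$ depends on at most $C$ gates in each of $t$ layers, then for $q\in\{1,4\}$,
$$\mathbb E\|G\|_d^2\le C\,\mathbb E|G(0)|^2,\qquad \mathbb E\|G\|_d^q\le C(1+2\sqrt p)^{Ct}\,\mathbb E|G(0)|^q. \tag{9}$$
For the last inequality, bound the Euclidean norm of the weighted coefficients by their sum.

Set $\kappa=0.0352$ and $\vartheta=(\kappa/\Lambda^2)^{1/4}<1$. For small $c_0$, Lemma 2 and (9) give
$$\mathbb E\|\mathcal E_e\|_d,\ \ \mathbb E\|\eta_{e,P}\|_d\le C(0.41)^e,\qquad\text{and }0.41<\kappa^{1/4}<\Lambda^{1/2}. \tag{10}$$

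For the evolution $X$ of an interior string on level $e$, Proposition 1 and (9) give
$$\sum_k\mathbb E\|X_{t,k}\|_d^4\le C\kappa^{t-e}.$$
Fix $t'\ge t$, and let $Y_{t,k}$ be the sum of $\|X_{t',i}\|_d^2$ over the descendants $i$ of window $k$. The same results show that its mean, given the layers up to $t$, is at most $C\Lambda^{t'-t}\|X_{t,k}\|_d^2$.

To bound $\mathbb EY_{t,k}^2$, group pairs of descendants by the first level $l$ at which their ancestors are at distance at least 3, with $l=t'$ if there is none. At level $l$ the distance is at most 5, and the later evolutions are conditionally independent. Thus
$$\sum_k\mathbb EY_{t,k}^2\le C\sum_{l=t}^{t'}\kappa^{l-e}\Lambda^{2(t'-l)}\le C\kappa^{t-e}\Lambda^{2(t'-t)}. \tag{11}$$

### C. Fourth moments of derivatives

Fix a power of two $\Delta\le n^{1/8}$ and put $d_0=L-\log_2\Delta$. The *cone* of a window on level $d_0$ consists of:

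* the at most five gates per layer that determine this window;
* the at most $C\Delta$ gates between level $d_0$ and the input that a string in the window can reach.

Let $|\theta|_*$ be the largest Euclidean norm of the restriction of $\theta$ to a cone. Let $\|\cdot\|'$ be the coefficient norm with weight $p/\Delta$. A gate is *central* if it is among the five that determine a central window.

Call $G$ *local* if
$$G=\sum_{P\text{ narrow}}\langle P,O_{d_0}\rangle\,b_P,$$
where $|b_P|\le1$ and $b_P$ depends only on the gates that $P$ can reach. The $b_P$ may also depend on $\rho$.

**Lemma 4.** *For local $G$, any distribution of $\rho$ and any layer $d$,*
$$\mathbb E\Big(\mathbb E_\rho\sum_{\zeta\in\text{layer }d}\|\partial_\zeta G\|'^{\,4}\Big)^{1/4}\le C\Delta^2\Lambda^{L/2}\vartheta^d .$$
*For $6\le d\le d_0$, the sum of $\mathbb E(\partial_\mu G(0))^4$ over the angles of central gates in layer $d$ is at most the fourth power of the right side.*

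*Proof.* First replace $O$ by the evolution $X$ of an interior string on a level $e\le d_0$. All coefficients of $b_P$ are at most 1, so $\|b_P\|'$ and $\|\partial_\zeta b_P\|'$ are at most $C$.

Insert independent random Pauli operators on the wires of level $d_0$, and absorb them into the $U_g$ of layer $d_0$. This preserves the distribution and multiplies the term of $P$ by a random sign. (If $e=d_0$, there is only one term.) The narrow strings split into at most $C$ classes with disjoint supports, and within a class the signs are independent.

Let $v_P$ be the terms of $G$, or those of $\partial_\zeta G$. Khintchine's inequality in Hilbert space gives
$$\mathbb E\Big\|\sum_Pv_P\Big\|'^{\,4}\le C\,\mathbb E\Big(\sum_P\|v_P\|'^{\,2}\Big)^2 .$$

For $e<d\le d_0$, a variable in layer $d$ affects only the descendants of at most $C$ windows on level $d-1$. Each such window occurs for at most $C$ variables. For $d>d_0$, a variable affects at most $C$ windows on level $d_0$, and each occurs for at most $C\Delta$ variables. By (11),
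$$\mathbb E\|G\|'^{\,4}\le C\Lambda^{2(d_0-e)},\qquad
\sum_{\zeta\in\text{layer }d}\mathbb E\|\partial_\zeta G\|'^{\,4}\le\begin{cases}C\kappa^{d-e}\Lambda^{2(d_0-d)},&e<d\le d_0,\\ C\Delta\,\kappa^{d_0-e},&d>d_0.\end{cases}\tag{12}$$

Now insert (7) on level $d_0$. Wide starting strings contribute nothing, and the strings of $\mathcal E_{d_0}$ are treated as terms with $e=d_0$. If $d\le e$, the derivative acts on $\eta_{e,P}$, which contains at most $C$ variables of layer $d$. For $d\le d_0$, the triangle inequality, independence, (10) and (12) give the bound
$$C\sum_{e<d}(0.41)^e\kappa^{(d-e)/4}\Lambda^{(d_0-d)/2}+C\sum_{d\le e\le d_0}(0.41)^e\Lambda^{(d_0-e)/2}\le C\Lambda^{d_0/2}\vartheta^d .$$
For $d>d_0$ they give $C\Delta^{1/4}\Lambda^{d_0/2}\vartheta^{d_0}$. Since $\Lambda^{-1}<2^{5/2}$ and $\vartheta^{-1}<\sqrt2$, the first claim follows.

If a window depends on a central gate in a layer $d\ge6$, its ancestor on level 4 has its center in $\{4,\dots,13\}$. Only interior strings on level 4 then contribute. There are at most $C$ of them, and their coefficients are at most 1. The second claim follows from (12) with $e=4$. ∎

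### D. Uniform linearization

Write $F=\Lambda^{-L/2}f=\sum_{m\ge1}F_m$, where $F_m$ collects the strings of $O_{d_0}$ with $N=m$. Every monomial of $F_m$ lies in a union of $m$ cones, and $\Lambda^{L/2}F_1$ is local.

For $R\ge1$, let $\mathcal B$ be the set of trained angle vectors with
$$|\theta|\le R/\sqrt L,\qquad |\theta|_*\le\Delta^{-2/3}/\sqrt L .$$

**Proposition 2.** *Suppose $\Delta\ge CR^2$ for a sufficiently large $C$. There is a function $K(\rho)$ of the initial gates such that $\mathbb E(\mathbb E_\rho K^2)^{1/2}\le C$ for every distribution of $\rho$, and such that for all $\theta,\theta'\in\mathcal B$:*

*(a) $|F(0)|\le K$, $|F_1(0)|\le K$ and $|\nabla F(\theta)|\le KR\sqrt L$;*

*(b) $|F(\theta)-F_1(\theta)|\le KR^2\Delta^{-3/4}$;*

*(c) $|F(\theta')-F(\theta)-\nabla F(\theta)\cdot(\theta'-\theta)|\le KR^2\Delta^{-2/3}$, and likewise for $F_1$;*

*(d) $|\nabla F(\theta)|_*\le KR^2\big(\sqrt L\,\Delta^{-3/4}+\Delta^3\vartheta^J\big)$.*

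*Proof.* **Coefficient norms.** Let $G$ be the contribution to $\Lambda^{L/2}F_m$ of a non-edge string on a level $e<L$. Group its paths by their set $\mathcal A$ of active gates. Different groups remain orthogonal after any of the $D_\mu$ are applied.

Since $N$ never decreases, $|\mathcal A|\le6L\,N(S_L)$. For small $c_0$, the factor in (8) is therefore at most $(9/8)^{N(S_L)}$. Combining this with the purity bound, $\mathbb E\|G\|^2$ is at most the expectation of $(3/4)^{N(S_L)}$ over the paths that contribute to $G$.

By Lemma 3 this is at most $C\Lambda^{L-e}$, a bound that is trivial for $e=L$. For $m\ge2$ we have $e\le d_0$, and Lemma 3 also gives
$$\mathbb E\|G\|^2\le\Pr\big(N(S_{d_0})=m\big)\,(C/\Delta^2)^m\le\Lambda^{d_0-e}(C/\Delta^2)^m .$$
Summing (7) with the help of (10), we get
$$\mathbb E(\mathbb E_\rho\|F_1\|^2)^{1/2}\le C,\qquad \mathbb E(\mathbb E_\rho\|F_m\|^2)^{1/2}\le\Delta^{5/4}(C_1/\Delta)^m\quad(m\ge2).$$
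Thus
$$K_0=\|F_1\|+\Delta^{-5/4}\sum_{m\ge2}(\Delta/2C_1)^m\|F_m\|$$
satisfies the moment bound required of $K$.

**Sums of monomials.** Allow complex $\theta$ satisfying three times the bounds that define $\mathcal B$. Then $|x_{\mu,1}|^2+|x_{\mu,2}|^2\le2|\theta_\mu|^2$.

If a nonempty $\Gamma$ lies in a cone, choose one of its variables in the layer nearest the input. The others lie in a union of at most $C$ cones determined by that variable. For $p/\Delta\le p'\le p$, this gives
$$\sum_{\emptyset\ne\Gamma\text{ in a cone}}\frac{|x^\Gamma|^2}{p'^{\,|\Gamma|}}\le\frac{2|\theta|^2}{p'}\,e^{C|\theta|_*^2/p'}\le CR^2\,\frac p{p'}. \tag{13}$$
If we keep only $|\Gamma|\ge2$, the exponential may be reduced by 1. For $p'=p$ the sum is then at most $CR^2\Delta^{-4/3}$.

The sum over all $\Gamma$ in unions of $m$ cones is at most the $m$th power of one plus (13). Cauchy–Schwarz yields
$$|F_m(\theta)|\le(CR)^m\|F_m\|,\qquad |\nabla F_m(\theta)|\le\sqrt L\,(CR)^m\|F_m\|.$$
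For the gradient we used $p'=p/2$ and $|\Gamma|(p/2)^{|\Gamma|-1}\le p^{|\Gamma|-1}$. Summing over $m$ proves (a) and (b) with $K=CK_0$. It also gives
$$|\nabla(F-F_1)(\theta)|\le CK_0R^2\sqrt L\,\Delta^{-3/4}. \tag{14}$$

**Proof of (c).** The terms of $F_1$ with $|\Gamma|\ge2$ total at most $CK_0R\Delta^{-2/3}$. The nonlinear parts of the terms with $|\Gamma|=1$ total at most $C\|F_1\|p^{-1/2}|\theta||\theta|_*$, which obeys the same bound.

So on the complex domain, both $F_1$ and $F$ are within $CK_0R^2\Delta^{-2/3}$ of an affine function. Apply Cauchy's estimate to the difference along $\theta+t(\theta'-\theta)$, $|t|\le1$.

**Proof of (d).** By (13) with $p'=p/\Delta$,
$$|\partial_\mu F_1(\theta)|\le CR\sqrt\Delta\,\max_{i=1,2}\|\partial_{(\mu,i)}F_1\|'.$$
A cone contains at most $C\Delta$ angles per layer. Hence
$$|\nabla F_1(\theta)|_*\le CR\Delta\sum_{d\ge J}\Big(\sum_{\zeta\in\text{layer }d}\|\partial_\zeta F_1\|'^{\,4}\Big)^{1/4}=:R\Delta^3\vartheta^JK_1 .$$
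By Lemma 4, $K_1$ satisfies the required moment bound. Combine this with (14), and take $K=C(K_0+K_1)$. ∎

### E. A point of small loss

Replace $Q$ by a large absolute multiple of itself. This changes only $a$, and it now suffices to obtain error and failure probability $C/Q$. By (2), $n\ge Q^a$.

We need a lower bound on the local weight. For a central window $k$ on level $d$ and for $t\ge4$,
$$\mathbb E\Big[\sum_{i\text{ descending from }k}|O_{d+t}^{\{i\}}|^2\;\Big|\;\text{layers}\le d\Big]\ge c\Lambda^t|O_{d,k}|^2. \tag{15}$$
Indeed, with probability at least $c$, a support in window $k$ moves into $\{2k-1,2k\}$ and then to $\{4k-1\}$. From there it cannot leave the descendants of $k$. By Proposition 1 it stays narrow for $t-4$ layers with probability at least $c\Lambda^t$. The same two moves then reduce it to a single site.

**Lemma 5.** *Let $Z_d=\sum_{k\text{ central}}|O_{d,k}|^2$. For $d\ge L/2-1$,*
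$$\Pr(Z_d<Q^{-C}\Lambda^d)\le1/Q .$$

*Proof.* Choose a level $e$ with $2^e$ a large constant multiple of $\log Q$, up to a factor of two. In each layer, the squared norm on a single site is at least that on its parent site, multiplied by at most two fractions of the type $\alpha$ in Lemma 1. Hence $\mathbb E|O_e^{\{k\}}|^{-1/2}\le C^e$. By a union bound, all these norms are at least $Q^{-C}$, except with probability $1/(2Q)$.

Condition on the layers up to $e$. For central $k$, consider the sum of $|O_{d,i}|^2$ over its descendants. Its mean is at least $c\Lambda^{d-e}|O_{e,k}|^2$ by (15). Its second moment is at most $C\Lambda^{2(d-e)}|O_{e,k}|^4$ by (11). By the Paley–Zygmund inequality, it exceeds half its mean with probability at least $c$.

These events are independent for centers spaced by 3. All of them fail with probability at most $1/(2Q)$. ∎

Write $h_i=c_i\mathbb 1+\sum_{P\ne\mathbb 1}h_{i,P}P$.

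**Proposition 3.** *Let $\Delta\ge r$. There is a probability vector $q$, depending only on $r$ and the initial gates, with the following property. With probability at least $1-C/Q$, some $\theta^\circ$ supported on the layers $L/2\le d\le3L/4$ satisfies*
$$|\theta^\circ|\le\frac{Q^C}{\sqrt L},\qquad |\theta^\circ|_*\le\frac{Q^C\Delta^3\vartheta^{L/2}}L,$$
$$\mathbb E_\rho\Big|\theta^\circ\cdot\nabla F_1(0)-\sum_iq_i\big(\mathrm{Tr}[\rho h_i]-c_i\big)\Big|\le Q^C\Delta^5\vartheta^L .$$

*Proof.* Let $d_1=L-\log_2r\ge d_0$. The blocks are the sets of input descendants of the central sites $i$ on level $d_1$.

For a nonidentity string $P$ in block $i$, let $\pi_P$ be the probability that the chain goes from site $i$ to $P$. It can do so by having, on each level, the ancestors of $\mathrm{supp}\,P$ as its support. This uses at most $3r$ gates, so $\pi_P\ge15^{-3r}\ge Q^{-C}$. Define
$$\Phi=\sum_i\sum_P\frac{h_{i,P}}{\pi_P}\,\big\langle P,\mathcal H\,O_{d_1}^{\{i\}}\big\rangle .$$
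Only paths that are narrow up to level $d_1$ contribute. Hence $\Phi/(Q^C\Delta)$ is local. By (4) and Proposition 1, $\mathbb E\Phi^2\le Q^C\Lambda^L$.

Below, $d$ ranges over the integers in $[L/2,3L/4]$, and all derivatives are taken at zero. Put
$$I_d=\Lambda^{L/2}\sum_{\mu\in\text{layer }d}\partial_\mu\Phi\,\partial_\mu F_1,\qquad w_{d,i}=\mathbb E\Big[\sum_{\mu\in\text{layer }d}|\partial_\mu O_{d_1}^{\{i\}}|^2\;\Big|\;\text{layers}<d\Big].$$

**The mean of $I_d$.** Removing the wide strings on level $d_0$ does not change $O_{d_1}^{\{i\}}$. Averaging first over the layers beyond $d_1$ with (4) therefore gives
$$\mathbb E[I_d\mid\text{layers}<d]=\sum_iw_{d,i}\big(\mathrm{Tr}[\rho h_i]-c_i\big). \tag{16}$$

**Its fluctuations.** Condition on the layers before $d$. The summand of a gate depends only on the cones through that gate. The summands of gates at distance greater than $C$ are thus independent, and only central gates contribute. By Cauchy–Schwarz and Lemma 4,
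$$\mathbb E\,\mathrm{Var}[I_d\mid\text{layers}<d]\le C\Lambda^L\sum_\mu\mathbb E(\partial_\mu\Phi)^2(\partial_\mu F_1)^2\le Q^C\Delta^{10}\Lambda^{2L}\vartheta^{4d}. \tag{17}$$

**Normalization.** Let $W=\sum_{d,i}w_{d,i}$ and $q_i=\sum_dw_{d,i}/W$, with $q$ uniform if $W=0$. Every path activates a gate in layer $d$. So (5) and (15) give
$$\sum_iw_{d,i}\ge c\Lambda^{d_1-d}Z_{d-1}.$$
By Lemma 5 and Markov's inequality, $Z_{d-1}\ge Q^{-C}\Lambda^{d-1}$ for at least half the values of $d$, except with probability $2/Q$. In that case $W\ge Q^{-C}L\Lambda^L$.

Let $\theta^\circ$ be the restriction of $\Lambda^{L/2}\nabla\Phi/W$ to these layers. A narrow path activates at most five gates per layer. By (5), the restricted gradient of $\Phi$ has mean squared norm at most $Q^CL\Lambda^L$. By Lemma 4, its $*$-norm has mean at most $Q^C\Delta^3\Lambda^{L/2}\vartheta^{L/2}$.

Finally, $\theta^\circ\cdot\nabla F_1(0)=\sum_dI_d/W$. The three claims follow from these bounds, (16), (17) and Markov's inequality. ∎

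### F. The training dynamics

The remaining step is the comparison argument for wide classical networks [3,4], together with control of the $*$-norm.

**Parameters.** Set $s=Q^{-2}\Lambda^{-L/2}\le n^{1.21}$, so that $\hat y=Q^{-2}F+\sqrt L\,b$. Put
$$\Theta^*=\Big(Q^2\theta^\circ,\;L^{-1/2}\sum_iq_ic_i\Big).$$
By Proposition 3, $|\Theta^*|\le R_0/\sqrt L$, where $R_0$ is a fixed power of $Q$ that does not depend on $\Delta$. Choose
$$R=Q^2R_0,\qquad T=\lceil QR^4\rceil,\qquad \tau=\frac{QR_0^2}{LT},\qquad R^{50}\le\Delta<2R^{50}.$$

We choose $a$ last. The numbers $\vartheta^J/\sqrt L$, $\vartheta^{L/2}$ and $1/n$ are all at most $(2^JL)^{-c}$. By (2), a large $a$ makes them smaller than every fixed negative power of $Q$ needed below. It also ensures $\Delta\le n^{1/8}$ and $T,5\Delta\le Q^a$.

**The initial gates.** Except with probability $C/Q$, Proposition 3 applies and $\mathbb E_\rho K^2\le Q^2$. Fix such gates. Then $Q^2\theta^\circ\in\mathcal B$. By Propositions 2(a–c) and 3, $\hat y(\Theta^*;\rho)$ is within $C/Q$ of $\sum_iq_i\mathrm{Tr}[\rho h_i]$ in mean. Since $\ell$ is convex and Lipschitz,
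$$\mathcal L(\Theta^*)\le\sum_iq_i\mathcal L(h_i)+C/Q\le CM. \tag{18}$$

**The samples.** Call $\Theta$ *good* if $\theta\in\mathcal B$ and $|b|\le R/\sqrt L$. Let $\ell_t(\Theta)$ be the loss on example $t$. By Proposition 2(a), the loss at a good point has second moment at most $CR^4/Q^2$.

Markov's and Chebyshev's inequalities give, except with probability $C/Q$,
$$\frac1T\sum_tK(\rho_t)^2\le Q^3,\qquad \frac1T\sum_t\ell_t(\Theta^*)\le\mathcal L(\Theta^*)+\frac1Q,$$
$$\frac1T\sum_t\mathbf 1_{\{\Theta_t\text{ good}\}}\big(\mathcal L(\Theta_t)-\ell_t(\Theta_t)\big)\le\frac1Q. \tag{19}$$
The last sum is a martingale. Assume these three bounds, and that all measurement estimates are accurate.

**All iterates are good.** Suppose $\Theta_1,\dots,\Theta_t$ are good. For $k\le t$, convexity and Proposition 2(c) give
$$\ell'(\tilde y_k,y_k)\,g_k\cdot(\Theta_k-\Theta^*)\ge\ell_k(\Theta_k)-\ell_k(\Theta^*)-e_k,$$
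where $e_k=Q^{-2}K(\rho_k)R^2\Delta^{-2/3}+CR/n$. We have $\sum_ke_k\le CT/Q$. By Proposition 2(a),
$$\tau\sum_{k\le t}|g_k|^2\le C\tau TLR^2\le CT/Q .$$

Expand $|\Theta_{k+1}-\Theta^*|^2$ using (1) and sum over $k$. Since $|\Theta^*|^2\le\tau T/Q$,
$$|\Theta_{t+1}-\Theta^*|^2+2\tau\sum_{k\le t}\ell_k(\Theta_k)\le2\tau T\big(\mathcal L(\Theta^*)+C/Q\big). \tag{20}$$
By (18), the right side is at most $CMQR_0^2/L\le R^2/(4L)$. Hence $|\Theta_{t+1}|\le R/\sqrt L$.

Summing the updates and using Proposition 2(d), we also get
$$|\theta_{t+1}|_*\le\frac{R^4}{Q^3\sqrt L}\Big(\Delta^{-3/4}+\frac{\Delta^3\vartheta^J}{\sqrt L}+\frac1n\Big)\le\frac{\Delta^{-2/3}}{\sqrt L}.$$
Thus $\Theta_{t+1}$ is good, which completes the induction.

**Conclusion.** Inequality (3) follows from (20) with $t=T$, together with (18) and (19). For the last assertion, $Q^{-2}F_1(\theta_t)+\sqrt L\,b_t$ is the expectation of a sum of observables, each on at most $5\Delta$ consecutive qubits. By Proposition 2(b), it differs from $\hat y(\Theta_t;\rho)$ by at most $C/Q$ in mean. ∎

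## Appendix 4: Proofs of Corollaries 2 and 3

*Proof of Corollary 2.* Let $\mathcal V$ be the $L^1$ closure of the functions $\omega\mapsto\omega(h)$, with $h$ Hermitian and of finite support. For two such observables $h,h'$, let $h'_j$ be $h'$ translated by $j$ sites. Every ergodic state satisfies [22]
$$\lim_{k\to\infty}\frac1k\sum_{j=k+1}^{2k}\omega(h\,h'_j)=\omega(h)\,\omega(h').$$
For large $k$ the operators on the left are Hermitian. By bounded convergence, the product on the right lies in $\mathcal V$.

So $\mathcal V$ is stable under multiplication by local expectation values, and it contains all polynomials in them. The state space is compact and metrizable. By the Stone–Weierstrass theorem, $\mathcal V$ is all of $L^1$.

The Bayes classifier minimizes the hinge loss among measurable functions. Choose a finitely supported $h$ such that $\omega(h)$ is within $\varepsilon/2$ of it in $L^1$. Choose $r$ large enough to contain $h$, and let each $h_i$ be a translate of $h$. Neither $r$ nor the norm of $h$ depends on $n$.

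Theorem 1, with $J=1$ and accuracy $\varepsilon/2$, bounds the average excess hinge loss by $\varepsilon$ for large $n$. The excess classification error of any predictor is at most its excess hinge loss [23]. ∎

*Proof of Corollary 3.* Let $\phi_{k,i}$ be the restriction of state $k$ to block $i$, and put
$$h_i=\sum_ky_k|\phi_{k,i}\rangle\langle\phi_{k,i}| .$$
Its norm is at most $m$. Whatever the labels, its hinge loss on example $k$ is at most $\sum_{k'\ne k}|\langle\phi_{k,i}|\phi_{k',i}\rangle|^2$. This has mean at most $m2^{-r}$.

Let $r$ be the smallest power of two with $2^r\ge400m^2$. Since $q$ is independent of the data, Markov's inequality gives $\sum_iq_i\mathcal L(h_i)\le1/(2m)$ with probability at least $0.995$.

Apply Theorem 1 with $M=m$, $\varepsilon=1/(3m)$ and $\delta=0.005$. Here $Q$ is polynomial in $m$, so (2) holds for $m\le n^c$ and large $n$. Some iterate then has mean hinge loss below $1/m$. Its hinge loss on every example is below 1, so it classifies all of them correctly. ∎
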